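\documentclass[letterpaper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\eps}{\epsilon}
\newcommand{\Wend}{W_{\mathrm{end}}}
\allowdisplaybreaks

\title{Near-Optimal Time/Accuracy Tradeoffs for Finding the\\ Best-Fitting ReLU under Gaussian Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

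\begin{abstract}
We study the time needed to find a ReLU whose square-loss is within $\eps$ of the best possible, given standard Gaussian examples in $\R^d$ with arbitrary labels in $[0,1]$. We show:
\begin{itemize}
\item If learning with errors is exponentially hard, every algorithm needs time $d^{\widetilde\Omega(1/\eps)}$. This holds for $d^{-1/10}\le\eps\le(\log d)^{-a}$, where $a>0$ is any constant.
\item The problem is NP-hard under randomized reductions, even if the learner may query labels. Under the randomized exponential time hypothesis it needs time $2^{\widetilde\Omega(\eps^{-2/3})}$.
\item The problem can be solved in time $d^{O(1/\eps)}\,2^{\widetilde O(1/\eps)}$. The exponent in the first bound is therefore optimal up to powers of $\log(1/\eps)$.
\end{itemize}
Goel, Karmalkar and Klivans \cite{GKK19} proved a conditional lower bound of $d^{\Omega(\log(1/\eps))}$. For general algorithms, later work left the exponent between roughly $(\eps\log^2d)^{-1/2}$ and $\eps^{-4/3}$.
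\end{abstract}

\section{Introduction}

The ReLU with weight vector $w\in\R^d$ is the function $\relu_w(x)=\max(0,w\cdot x)$. Fitting one such unit to Gaussian data is among the simplest instances of training a neural network. When the labels come exactly from a ReLU, gradient descent solves it in polynomial time \cite{Sol17}.

This paper concerns the agnostic version, as posed by Goel, Karmalkar and Klivans \cite{GKK19}. The learner receives samples $(x,y)$, where $x\sim\Nor(0,I_d)$ and $y\in[0,1]$ depends on $x$ in an arbitrary way. It must return a ReLU with square-loss at most $\opt+\eps$, where $\opt=\min_{\|w\|\le1}\E[(\relu_w(x)-y)^2]$. Their main theorem says that this takes time $d^{\Omega(\log(1/\eps))}$ if sparse parities with noise are hard to learn. We ask what the true exponent is, and whether hardness needs an average-case assumption at all. Throughout, $\widetilde O$, $\widetilde\Omega$ and $\widetilde\Theta$ hide powers of $\log(1/\eps)$.

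\subsection{Our Results}

Our first result raises the exponent from $\log(1/\eps)$ to nearly $1/\eps$. It is based on learning with errors (LWE).

\begin{theorem}[Informal version of Theorem \ref{thm:lwe}]\label{inf:lwe}
Fix $a>0$ and let $d^{-1/10}\le\eps\le(\log d)^{-a}$. If LWE is exponentially hard, finding a ReLU with error $\opt+\eps$ takes time $d^{\Omega(1/(\eps\log^2(1/\eps)))}$.
\end{theorem}

The strongest earlier bound against general algorithms that we know of is due to Diakonikolas, Kane and Ren \cite{DKR23}. Its exponent is $(\eps\log^2d)^{-\alpha}$ for every $\alpha<1/2$. They assume only subexponential hardness of LWE. Under that assumption our exponent is $\eps^{-\alpha}$ for every $\alpha<1$.

Our second result needs only a worst-case assumption.

\begin{theorem}[Informal version of Theorem \ref{thm:eth}]\label{inf:eth}
Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no algorithm finds a ReLU with error $\opt+\eps$ in time $\poly(d,1/\eps)$. Under the randomized exponential time hypothesis (ETH), time $2^{\widetilde\Omega(\eps^{-2/3})}$ is necessary. Both statements hold even for learners that query labels.
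\end{theorem}

To our knowledge, worst-case hardness was not known for this problem under Gaussian marginals. The bound holds already for $\eps\approx d^{-3/2}$. There it reads $2^{\widetilde\Omega(d)}$, so exhaustive search over a net is nearly optimal. Finally, we match Theorem \ref{inf:lwe} from above.

\begin{theorem}[Informal version of Theorem \ref{thm:alg}]
A ReLU with error $\opt+\eps$ can be found in time $d^{O(1/\eps)}\,2^{O(\eps^{-1}\log^3(1/\eps))}$.
\end{theorem}

\begin{corollary}
Under the assumption of Theorem \ref{inf:lwe}, and in its range of $\eps$, the optimal running time is $d^{\widetilde\Theta(1/\eps)}$.
\end{corollary}

\subsection{Our Techniques}

\paragraph{Hardness Results.}
As in \cite{GKK19}, we center the labels at $1/2$. The best ReLU then has constant norm, so a gain of $\Delta$ in correlation lowers the loss by $\Omega(\Delta)$. With the mean-zero labels of \cite{DKR23} the loss drops by only about $\Delta^2$.

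For Theorem \ref{inf:lwe}, the label is a noisy cosine of a sum of $k$ hidden coordinates. Such instances go back to \cite{BRST21,GVV22,DKR23}. To make all coordinates look Gaussian, the reduction of \cite{DKR23} uses frequency $\sqrt{k\log d}$. We make the coordinates exactly Gaussian by a coupling that sometimes fails, and treat its failures as label noise. Only the $k$ hidden coordinates can cause errors, so frequency $\sqrt{k\log k}$ suffices.

For Theorem \ref{inf:eth}, the label is a clipped quartic polynomial. Its quadratic part encodes a Max-Cut instance, and its quartic part forces a good weight vector to be nearly Boolean.

\paragraph{Approximation Algorithm.}
Because the labels are bounded, the problem reduces to maximizing a polynomial of degree $O(1/\eps)$ over the sphere. The usual next step is to search the span of all influential directions. That span can have dimension $1/\eps^2$, which is too large for us.

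We instead guess the optimizer a few coordinates at a time, and re-expand the polynomial in the remaining coordinates after each guess. Let $m\approx1/\eps$. We can afford a guess of about $r$ bits if it reveals an $r/m$ fraction of the remaining squared norm. The main step (Lemma \ref{lem:cubic}) shows that such a guess is available whenever the terms of degree three or more matter. When no such guess is available, a near-optimal point lies in an explicit subspace of dimension at most $m+2$.

\subsection{Related Work}

NP-hardness of fitting a ReLU was known for specially designed marginals \cite{MR18}. For Gaussian marginals, statistical-query lower bounds of the form $d^{\poly(1/\eps)}$ appear in \cite{DKZ20,GGK20}. Diakonikolas, Kane, Pittas and Zarifis \cite{DKPZ21} raised the exponent to $\Omega(1/\eps)$, with the excess error measured in the unsquared $L^2$ norm. These bounds do not apply to general algorithms. On the other hand, they and \cite{DKR23} allow the learner to output any function, on instances with signed labels. Our lower bounds, like that of \cite{GKK19}, are for learners that output a ReLU.

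Hardness of LWE with sparse secrets is due to Gupte, Vafa and Vaikuntanathan \cite{GVV22}, building on \cite{Mic18}. We include a short proof of the variant we need, using the lossy-matrix argument of \cite{GKPV10}. Vardi \cite{Var26} uses exponential LWE to prove nearly tight bounds for distribution-free learning of juntas. Hardness of polynomial optimization over the sphere, which underlies Section \ref{sec:eth}, is classical (see \cite{HL13}).

On the algorithmic side, error $O(\opt)+\eps$ is achievable in polynomial time \cite{DGKKS20}. So is $(1+\eta)\opt+\eps$ for fixed $\eta$ \cite{DGKKS20,LWY27}. For error $\opt+\eps$, Diakonikolas et al.\ \cite{DKKTZ21} find a ReLU in time $d^{O(\eps^{-4/3})}+2^{\poly(1/\eps)}$ by searching the influential directions. Tikhonov and Vasilyan \cite{TV26} sharpen that method for halfspaces, using $L^1$ approximations with bounded $L^2$ norm. We use approximations of the same kind, built by the mollification method of \cite{DKN10}. Our optimization routine is related to the additive approximation scheme for tensors in \cite{FKKV05}, whose time is exponential in $1/\eps^2$. Our way of charging guesses is inspired by the reweighting arguments of \cite{BKS17}.

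\section{Preliminaries}

Write $\relu(t)=\max(0,t)$ and $\err(h)=\E[(h(x)-y)^2]$. The standard normal density is $\varphi$. Norms $\|\cdot\|_p$ of functions are taken under the Gaussian measure, $\|\cdot\|_F$ is the Frobenius norm, and $\Pi_W$ is the orthogonal projection onto $W$. We assume $d\ge2$. As in earlier work, we count real arithmetic operations and ignore the precision of eigendecompositions and of explicit one-dimensional integration and sampling.

\paragraph{Agnostic learning.}
\begin{definition}
A \emph{learner} receives $\eps$ and independent samples from any distribution on $\R^d\times[0,1]$ with marginal $\Nor(0,I_d)$. With probability at least $2/3$ it outputs $w$ with $\|w\|\le1$ and $\err(\relu_w)\le\opt+\eps$. We write $T=T(d,\eps)$ for a bound on its time and its number of samples.
\end{definition}

For a unit vector $u$, define
\[
F(u)=\E[y\,\relu(u\cdot x)],\qquad F_*=\max_{\|u\|=1}F(u).
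\]
Then $0\le F(u)\le\varphi(0)<1/2$. If $y$ is independent of $x$ and has mean $1/2$, then $F$ is the constant $F_0:=\varphi(0)/2>1/6$. For $t\ge0$ we have $\err(\relu_{tu})=\E y^2-2tF(u)+t^2/2$, which is least at $t=2F(u)<1$. Hence
\begin{equation}\label{eq:excess}
\err(\relu_{tu})-\opt=2\big(F_*^2-F(u)^2\big)+\tfrac12\big(t-2F(u)\big)^2 .
\end{equation}

\begin{lemma}\label{lem:test}
Let $\theta\ge1/6$. A learner yields a test that accepts with probability at least $0.65$ if $F_*\ge\theta+6\eps$, and at most $0.01$ if $F_*\le\theta$. The test takes $T+O(\eps^{-2})$ samples and time $T+O(d\eps^{-2})$.
\end{lemma}
\begin{proof}
Run the learner for at most $T$ steps and write its output as $tu$, with $t\ge0$ and $\|u\|=1$. Use $O(\eps^{-2})$ new samples to estimate $F(u)$ within $\eps$ with probability $0.99$. Accept if the estimate exceeds $\theta+\eps$. The case $F_*\le\theta$ is immediate. If $F_*\ge\theta+6\eps$ and the learner succeeds, then \eqref{eq:excess} gives $F_*-F(u)\le\eps/(2F_*)\le3\eps$, so $F(u)\ge\theta+3\eps$.
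\end{proof}

\paragraph{Learning with Errors.}
Given $n$, let $q\in[n^3,2n^3]$ be the least prime that is at least $n^3$. Let $\chi$ be the discrete Gaussian on $\Z$ with parameter $C_0\sqrt n$, for a large constant $C_0$. It is symmetric and has variance $O(n)$.

\begin{definition}[LWE \cite{Reg09}]
LWE in dimension $n$ asks to distinguish $(A,At+e\bmod q)$ from a uniformly random pair. Here $A$ is a uniform matrix over $\Z_q$ with $n$ columns and any requested number of rows, $t\in\Z_q^n$ is uniform, and $e$ has independent entries from $\chi$. The problem is \emph{$H(n)$-hard} if, for all large $n$, no (non-uniform) algorithm with running time $H(n)$ has advantage $1/H(n)$.
\end{definition}

\begin{assumption}\label{as:exp}
LWE is $2^{cn}$-hard for some $c>0$.
\end{assumption}
\begin{assumption}[cf.\ \cite{DKR23}]\label{as:sub}
LWE is $2^{n^\beta}$-hard for every $\beta<1$.
\end{assumption}

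The best known attacks take time $2^{\Theta(n)}$. Randomized ETH states that, for some $c>0$, no bounded-error algorithm decides 3SAT formulas with $N$ clauses in time $2^{cN}$. By \cite{IPZ01}, this is equivalent to the usual statement in terms of variables.

\paragraph{Hermite Analysis.}
Let $H_j$ be the probabilists' Hermite polynomials and $\bar H_j=H_j/\sqrt{j!}$. We use the following standard facts.

\begin{fact}\label{fact:cond}
For a unit vector $u$ and $g=u\cdot x$, we have $\E[H_j(x_i)\mid g]=u_i^jH_j(g)$, and $\E[x_ix_{i'}\mid g]=u_iu_{i'}H_2(g)$ for $i\ne i'$. Also $\E[\relu(g)H_2(g)]=\varphi(0)$ and $\E[\relu(g)H_4(g)]=-\varphi(0)$.
\end{fact}
\begin{fact}\label{fact:tensor}
There are symmetric tensors $\mathbf H_j(x)$ with $\langle z^{\otimes j},\mathbf H_j(x)\rangle=\bar H_j(z\cdot x)$ for all unit $z$. Every polynomial of degree $k$ has a unique expansion $\sum_{j\le k}\langle Y_j,\mathbf H_j(x)\rangle$ with symmetric $Y_j$. The Gaussian inner product of two such expansions is $\sum_j\langle Y_j,Y_j'\rangle$.
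\end{fact}
\begin{fact}[Hypercontractivity]\label{fact:hyper}
If $P$ has degree at most $4$ and $p\ge2$, then $\|P\|_p\le p^2\|P\|_2$.
\end{fact}

\section{Hardness of Learning ReLU}\label{sec:lwe}

This section turns a learner into an algorithm for LWE. We begin by measuring how well a ReLU detects a cosine.

\begin{lemma}[Cosine Correlation Lemma]\label{lem:cos}
For $g\sim\Nor(0,1)$ and $\omega>0$,
\[
\E[\relu(g)\cos(\omega g)]=-\varphi(0)\,\omega^{-2}+O(\omega^{-3}).
\]
\end{lemma}
\begin{proof}
Let $\psi(t)=t\varphi(t)$, so that $\psi'(0)=\varphi(0)$. Integrating by parts three times gives
\[
\int_0^\infty\psi(t)\cos(\omega t)\,dt=-\frac{\psi'(0)}{\omega^2}+\frac1{\omega^3}\int_0^\infty\psi'''(t)\sin(\omega t)\,dt,
\]
and $\psi'''$ is integrable.
\end{proof}

Let $\mathcal U$ be the uniform distribution on pairs $(r,\ell)\in\Z_q^d\times\Z_q$. For $J\subseteq[d]$ of size $k$, let $\mathcal P_J$ be the distribution in which $r$ is uniform and $\ell=\sum_{i\in J}r_i+e$. Here $e$ is independent of $r$ and is a sum of $k+1$ independent draws from $\chi$. The next two claims are proved in Appendix \ref{app:omitted}.

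\begin{claim}[Sparse secrets]\label{cl:sparse}
Let $n$ be large, $k\le n$ and $\binom dk\ge q^{3n}$. Suppose a test on $M$ samples distinguishes $\mathcal U$ from $\mathcal P_J$, for uniformly random $J$, with advantage $0.6$. Then LWE in dimension $n$ can be solved with advantage $\Omega(1/M)$, using one call to the test and $M\cdot\poly(d)$ extra time.
\end{claim}

\begin{claim}[Exact Gaussian lift]\label{cl:lift}
Let $k\ge2$ and $\gamma=\sqrt{\ln k}$. There is an explicit randomized map $\Lambda:[0,1)\to\R$ such that, for uniform $s\in[0,1)$, we have $\Lambda(s)\sim\Nor(0,1)$ and $\Pr[\gamma\Lambda(s)\not\equiv s\pmod 1]\le k^{-10}$.
\end{claim}

\begin{algorithm}[H]
\caption{Distinguishing $\mathcal P_J$ from $\mathcal U$ with a ReLU learner}\label{alg:red}
\begin{algorithmic}[1]
\For{each sample $(r,\ell)$}
\State Draw $v_1,\dots,v_d$ independently and uniformly from $[0,1)$
\State Set $x_i=\Lambda((r_i+v_i)/q)$, using fresh randomness for each $i$
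\State Set $y=\frac12-\frac12\cos(2\pi\ell/q)$
\EndFor
\State Run the test of Lemma \ref{lem:test} on the pairs $(x,y)$, with $\theta=F_0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:lwe}
Let $\eps$ be smaller than an absolute constant and let $d\ge\eps^{-10}$. A learner with running time $T$ yields an algorithm for LWE with time $\poly(d,T)$ and advantage $1/\poly(d,T)$, in a dimension
\[
n=\Theta\!\left(\frac{\log d}{\eps\,\log(1/\eps)\,\log(\eps^{-1}\log d)}\right).
\]
In particular, fix $a>0$, let $d$ be large and let $d^{-1/10}\le\eps\le(\log d)^{-a}$. Assumption \ref{as:exp} implies $T\ge d^{\Omega(1/(\eps\log^2(1/\eps)))}$. Assumption \ref{as:sub} implies $T\ge d^{\eps^{-\alpha}}$ for every fixed $\alpha<1$.
\end{theorem}

\begin{proof}
Let $k$ be the largest integer with $300k\ln k\le1/(6\eps)$. Then $k=\Theta(1/(\eps\log(1/\eps)))$ and $d\ge(2k)^{10}$. Let $n$ be the largest integer with $(2n^3)^{3n}\le(d/k)^k$. Then $n\ge k$ and $q^{3n}\le\binom dk$. Also $n\log n=\Theta(k\log d)$, which gives the stated value of $n$.

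Consider Algorithm \ref{alg:red}. Under both $\mathcal U$ and $\mathcal P_J$, the numbers $(r_i+v_i)/q$ are independent and uniform in $[0,1)$. So $x\sim\Nor(0,I_d)$ exactly, and $y\in[0,1]$. Under $\mathcal U$ the label is independent of $x$ and has mean $1/2$, so $F_*=F_0$.

Under $\mathcal P_J$, put $u=\mathbf 1_J/\sqrt k$ and $\omega=2\pi\sqrt{k\ln k}$. With probability at least $1-k^{-9}$, the congruence in Claim \ref{cl:lift} holds for every $i\in J$. In that case
\[
\omega\,u\cdot x\equiv\frac{2\pi}q\Big(\ell-e+\sum_{i\in J}v_i\Big)\pmod{2\pi}.
\]
Since $k\le n$ and $q\ge n^3$, it follows that
\[
\E\big[(\cos(\omega\,u\cdot x)-\cos(2\pi\ell/q))^2\big]^{1/2}\le2k^{-9/2}+O\big((k+\sqrt{kn})/q\big)=O(k^{-2}).
\]
By Cauchy--Schwarz and Lemma \ref{lem:cos}, for large $k$,
\[
F(u)\ge F_0+\frac{\varphi(0)}{8\pi^2k\ln k}-O(k^{-3/2})\ge F_0+\frac1{300k\ln k}\ge F_0+6\eps .
\]
By Lemma \ref{lem:test}, Algorithm \ref{alg:red} has advantage at least $0.6$ on $T+O(\eps^{-2})$ samples. Claim \ref{cl:sparse} now gives the algorithm for LWE.

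Suppose $\eps\le(\log d)^{-a}$. Then $\log(\eps^{-1}\log d)=O(\log(1/\eps))$, so $n=\Omega(\log d/(\eps\log^2(1/\eps)))$. Assumption \ref{as:exp} forces $\log(dT)=\Omega(n)$, which gives the first bound. Assumption \ref{as:sub} forces $\log(dT)=\Omega(n/n^{1-\beta})$ for every $\beta<1$. Since $n=O(\eps^{-1-1/a})$, taking $\beta$ close to $1$ gives the second bound.
\end{proof}

\section{Lower Bounds from Worst-Case Assumptions}\label{sec:eth}

Here the labels will be an explicit function of $x$, and all of the difficulty lies in optimization. For a symmetric $n\times n$ matrix $B$, let $\val(B)=\max_{s\in\{\pm1\}^n}s^\top Bs/n$.

\begin{fact}[\cite{Din07,PY91}]\label{fact:pcp}
There is a constant $\kappa>0$ and a polynomial-time map with the following property. It sends a 3SAT formula with $N$ clauses to a number $\tau\in[-1,1]$ and a symmetric $n\times n$ matrix $B$ with zero diagonal and operator norm at most $1$, where $n\le N\log^{O(1)}N$. If the formula is satisfiable then $\val(B)\ge\tau+\kappa$. Otherwise $\val(B)\le\tau$.
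\end{fact}

This is the quasi-linear PCP theorem followed by the linear-size, gap-preserving reduction to Max-Cut on graphs of bounded degree $D$. Take $B$ to be $-1/D$ times the adjacency matrix. Then $s^\top Bs=(4\,\mathrm{cut}(s)-2|E|)/D$, where $E$ is the edge set.

Let $d\ge n$, pad $B$ with zeros to size $d\times d$, and set $\lambda=4/\kappa$. Define
\[
P(x)=x^\top Bx+2\lambda\sum_{i\le n}H_2(x_i)+\lambda n\sum_{i\le n}H_4(x_i),\qquad
Q(u)=\frac{\E[P(x)\,\relu(u\cdot x)]}{\varphi(0)} .
\]

\begin{lemma}\label{lem:quartic}
$\lambda+\val(B)\le\max_{\|u\|=1}Q(u)\le\lambda+\val(B)+\kappa/4$.
\end{lemma}
\begin{proof}
By Fact \ref{fact:cond},
\[
Q(u)=u^\top Bu+2\lambda\sum_{i\le n}u_i^2-\lambda n\sum_{i\le n}u_i^4=\lambda+u^\top Bu-\frac\lambda n\sum_{i\le n}(nu_i^2-1)^2 .
\]
Taking $u=s/\sqrt n$ gives the lower bound. For the upper bound, let $s$ be the vector of signs of $u_1,\dots,u_n$, and let $\delta=\|(u_1,\dots,u_n)-s/\sqrt n\|$. Then $u^\top Bu\le\val(B)+2\delta$. Also $(nu_i^2-1)^2/n\ge(|u_i|-1/\sqrt n)^2$, and the right sides sum to $\delta^2$. Hence
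\[
Q(u)\le\lambda+\val(B)+2\delta-\lambda\delta^2\le\lambda+\val(B)+1/\lambda.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:eth}
There is a constant $C$ such that, whenever $\eps\le(N\log^CN)^{-3/2}$ and $d\ge\eps^{-2/3}$, a learner yields a bounded-error algorithm for 3SAT with $N$ clauses that runs in time $\poly(d)\cdot T(d,\eps)$. This holds even if the learner may query the label of any point.

In particular, no learner runs in time $\poly(d,1/\eps)$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Under randomized ETH, no learner runs in time $\poly(d)\cdot2^{\eps^{-2/3}/\log^{C+1}(1/\eps)}$.
\end{theorem}
\begin{proof}
Apply Fact \ref{fact:pcp}. We may assume that $n$ is large, since otherwise $\val(B)$ can be computed directly. By orthogonality,
\[
\|P\|_2^2=2\|B\|_F^2+8\lambda^2n+24\lambda^2n^3=\Theta(n^3).
\]
Put $p=4\ln n$ and $L=3p^2\|P\|_2=\Theta(n^{3/2}\log^2n)$. Let $\bar P$ be $P$ clipped to $[-L,L]$. Fact \ref{fact:hyper} gives
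\[
\|P-\bar P\|_2^2\le L^{2-p}\,\E|P|^p\le L^23^{-p}\le L^2n^{-4}=o(1).
\]
Label each $x$ by $y=\frac12+\bar P(x)/(2L)\in[0,1]$. This is computable in time $\poly(d)$, so we can supply samples and answer queries. By Cauchy--Schwarz, uniformly in $u$,
\[
F(u)=F_0\Big(1+\frac{Q(u)+o(1)}L\Big).
\]
Let $\theta=F_0\big(1+(\lambda+\tau+\kappa/2)/L\big)\ge1/6$. By Lemma \ref{lem:quartic}, an unsatisfiable formula gives $F_*\le\theta$, and a satisfiable one gives $F_*\ge\theta+F_0\kappa/(4L)$. For $C$ large enough we have $d\ge n$ and $6\eps\le F_0\kappa/(4L)$. So the test of Lemma \ref{lem:test} decides the formula. The last two statements follow by taking $\eps=(N\log^CN)^{-3/2}$ and $d=\lceil\eps^{-2/3}\rceil$.
\end{proof}

\noindent\textbf{Remark}: Theorem \ref{thm:eth} also strengthens the conclusion of \cite{GKK19} under their own assumption, that noisy $k$-sparse parities on $n$ variables take time $n^{\Omega(k)}$, used at $k=\lfloor\sqrt n\rfloor$. At a constant noise rate, the hidden parity is with high probability the one that best fits $O(k\log n)$ samples. Finding it reduces to $\poly(n)$ instances of 3SAT of size $\poly(n)$. Hence, for some constant $\delta>0$, no learner runs in time $\poly(d)\cdot2^{\eps^{-\delta}}$. For $d=\poly(1/\eps)$, the bound of \cite{GKK19} is only quasi-polynomial.

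\section{Approximation Algorithm}\label{sec:alg}

This section gives a learner whose exponent matches Theorem \ref{thm:lwe} up to powers of $\log(1/\eps)$. It approximates $F$ by a function of the form
\[
G(w)=\E[f(x)\,p(w\cdot x)],\qquad\|w\|=1,
\]
and then maximizes $G$. Here $f:\R^d\to\R$ and $p:\R\to\R$ are known polynomials of degree at most $k$, with $\|f\|_2,\|p\|_2\le1$. Fix a power of two $m\ge k\ge3$.

A \emph{slice} is a triple $(a,\beta,U)$, where $U$ is a nonzero subspace, $a\perp U$, $\beta\ge0$ and $\|a\|^2+\beta^2=1$. Its points are the unit vectors $a+\beta z$ with $z\in U$ and $\|z\|=1$. By Lemma \ref{lem:slice} in the appendix, $G$ is $\sqrt k$-Lipschitz. By the same lemma, for each slice we can compute, in time $d^{O(k)}$, symmetric tensors $S_0,\dots,S_k$ on $U$ with
\begin{equation}\label{eq:slice}
G(a+\beta z)=\sum_{j=0}^k\langle S_j,z^{\otimes j}\rangle,\qquad\sum_{j=0}^k\|S_j\|_F\le1 .
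\end{equation}
The norm bound is the same for all slices, which is what lets us iterate. For a symmetric $3$-tensor $S$, let $\rho_S$ be the positive semidefinite matrix with $b^\top\rho_Sb=\|S(b,\cdot,\cdot)\|_F^2$. Its trace is $\|S\|_F^2$. Eigenvectors are listed in decreasing order of eigenvalue.

\begin{algorithm}[H]
\caption{One trial for maximizing $G$}\label{alg:trial}
\begin{algorithmic}[1]
\State $(a,\beta,U)\gets(0,1,\R^d)$
\For{$\lceil9m\ln m\rceil+1$ iterations}
\State Compute $S_0,\dots,S_k$ for the current slice
\State $\Wend\gets$ span of $S_1$ and the top $\min(m+1,\dim U)$ eigenvectors of $S_2$
\If{$\dim U\le m+1$, or a fair coin lands heads}
\State \Return $a+\beta z$ for a uniformly random unit vector $z\in\Wend$
\EndIf
\State Choose $W\subseteq U$ by one of Rules 1--3 below, picked uniformly at random
\State Draw $h$ uniformly from the unit ball of $W$
\State $(a,\beta,U)\gets\big(a+\beta h,\ \beta\sqrt{1-\|h\|^2},\ U\cap W^\perp\big)$
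\EndFor
\State \Return an arbitrary unit vector
\end{algorithmic}
\end{algorithm}

\begin{description}
\item[Rule 1.] $W$ is the span of $S_1$.
\item[Rule 2.] $W$ is the span of the top $r$ eigenvectors of $S_2$, for a uniform $r\in[m]$.
\item[Rule 3.] Pick $j\in\{3,\dots,k\}$ uniformly. Contract $j-3$ indices of $S_j$ with a tensor of independent $\Nor(0,1)$ entries (a scalar if $j=3$), obtaining a symmetric $3$-tensor $S$. Draw independent standard Gaussians $g_1,g_2,g_3$ in $U$ and set
\begin{equation}\label{eq:W}
W=\mathrm{span}\big\{S(g_1,g_2,\cdot),\ \rho_S^{1/2}g_3\big\}.
\end{equation}
\end{description}

\begin{theorem}\label{thm:opt}
Algorithm \ref{alg:trial} runs in time $d^{O(k)}\poly(m)$. With probability at least $2^{-O(m\log^2m)}$, it returns a unit vector $w$ with $G(w)\ge\max G-O(\log m/m)$.
\end{theorem}

We first analyze the subspace \eqref{eq:W}.

\begin{lemma}[Cubic Lemma]\label{lem:cubic}
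There is a constant $C_1$ with the following property. Let $S$ be a symmetric $3$-tensor with $\|S\|_F\le1$, and let $z$ be a unit vector with $|S(z,z,z)|\ge C_1\log m/m$. Then for some $r\in[m]$, the subspace \eqref{eq:W} satisfies
\[
\Pr\big[\|\Pi_Wz\|^2\ge r/m\big]\ge e^{-3r}/64 .
\]
\end{lemma}
\begin{proof}
Assume that the conclusion fails for every $r$. We will show that $|S(z,z,z)|=O(\log m/m)$. Write $\rho=\rho_S$ and $N=S(z,\cdot,\cdot)$. Then $S(z,z,z)=z^\top Nz$ and $\|N\|_F^2=z^\top\rho z$.

\emph{Step 1: $N$ is small.} Let $v=\rho^{1/2}g_3\in W$. We have $(v\cdot z)^2\ge z^\top\rho z$ with probability at least $0.3$, and $\|v\|^2\le10$ with probability at least $0.9$. So $\|\Pi_Wz\|^2\ge z^\top\rho z/10$ with probability at least $0.2$. Since the conclusion fails for $r=1$,
\begin{equation}\label{eq:Nsmall}
\|N\|_F^2=z^\top\rho z\le10/m .
\end{equation}

\emph{Step 2: a decomposition of $z$ at each scale.} For $r\in\{1,2,4,\dots,m\}$ define
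\[
A_r=\rho+I/r,\qquad B_r=NA_r^{-1}N+\rho,\qquad z_r=(I+rB_r)^{-1}z,\qquad\mu_r=z\cdot(z-z_r).
\]
Then $z-z_r=rB_rz_r=Nb+\rho^{1/2}c$, where $b=rA_r^{-1}Nz_r$ and $c=r\rho^{1/2}z_r$. Moreover
\begin{equation}\label{eq:mu}
\mu_r=\|z-z_r\|^2+r\,z_r^\top B_rz_r=\|z-z_r\|^2+\frac{b^\top A_rb+\|c\|^2}r .
\end{equation}
We claim that $\mu_r<88r/m$. Suppose not, and consider the shifted Gaussians
\[
g_1=\xi_1+\sqrt r\,z,\qquad g_2=\xi_2+\sqrt r\,b/\|b\|,\qquad g_3=\xi_3+\sqrt r\,c/\|c\|,
\]
where the $\xi_i$ are independent standard Gaussians and $0/0=0$. The subspace $W$ contains
\begin{align*}
v&=\frac{\|b\|}rS(g_1,g_2,\cdot)+\frac{\|c\|}{\sqrt r}\rho^{1/2}g_3\\
&=(z-z_r)+\frac{S(\xi_1,b,\cdot)}{\sqrt r}+\frac{\|b\|N\xi_2}{\sqrt r}+\frac{\|b\|S(\xi_1,\xi_2,\cdot)}r+\frac{\|c\|\rho^{1/2}\xi_3}{\sqrt r}.
\end{align*}
The last four terms are centered and uncorrelated. Using \eqref{eq:Nsmall}, $r\le m$ and \eqref{eq:mu},
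\[
\E\|v\|^2\le\|z-z_r\|^2+\frac{b^\top\rho b}r+\frac{11\|b\|^2}{r^2}+\frac{\|c\|^2}r\le11\mu_r .
\]
Given $\xi_1$, the variable $v\cdot z$ is Gaussian with mean $\mu_r+S(\xi_1,b,z)/\sqrt r$. Hence $v\cdot z\ge\mu_r$ with probability at least $1/4$. By Markov's inequality, $\|v\|^2\le88\mu_r$ with probability at least $7/8$. So, under the shifted law, $\|\Pi_Wz\|^2\ge\mu_r/88\ge r/m$ with probability at least $1/8$.

The shift has squared norm at most $3r$, so its likelihood ratio has second moment at most $e^{3r}$. By Cauchy--Schwarz, the same event has probability at least $e^{-3r}/64$ without the shift. This contradiction proves the claim. By \eqref{eq:mu}, we now have
\begin{equation}\label{eq:three}
\|z-z_r\|^2\le\frac{88r}m,\qquad z_r^\top\rho z_r\le\frac{88}m,\qquad\|A_r^{-1/2}Nz_r\|^2\le\frac{88}m .
\end{equation}
By \eqref{eq:Nsmall}, these bounds also hold for $r=1/2$ if we set $z_{1/2}=z$ and $A_{1/2}=\rho+2I$.

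\emph{Step 3: summing over scales.} For $r\in\{1/2,1,2,\dots,m/2\}$ let $\Delta=z_r-z_{2r}$. The first two bounds in \eqref{eq:three} give $\Delta^\top A_{2r}\Delta\le\Delta^\top A_r\Delta=O(1/m)$. The third then gives
\begin{align*}
|z_r^\top Nz_r-z_{2r}^\top Nz_{2r}|&=|\Delta^\top N(z_r+z_{2r})|\\
&\le\|A_r^{1/2}\Delta\|\,\|A_r^{-1/2}Nz_r\|+\|A_{2r}^{1/2}\Delta\|\,\|A_{2r}^{-1/2}Nz_{2r}\|=O(1/m).
\end{align*}
Finally, $\|z_m\|\le1$ implies $z_m^\top A_mz_m\le89/m$, so $|z_m^\top Nz_m|=O(1/m)$ in the same way. Adding these $O(\log m)$ bounds gives $|z^\top Nz|=O(\log m/m)$.
\end{proof}

The next lemma says that the algorithm can always either make progress or stop.

\begin{lemma}\label{lem:dich}
There is a constant $C_2$ such that, for every slice with $\dim U\ge m+2$ and every unit $z\in U$, one of the following holds.
\begin{itemize}
\item[(a)] For some $r\in[m]$, with probability at least $m^{-C_2r}$ the chosen subspace $W$ satisfies $\dim W\le2r$ and $\|\Pi_Wz\|^2\ge r/m$.
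\item[(b)] Some unit $z'\in\Wend$ satisfies $G(a+\beta z')\ge G(a+\beta z)-C_2\log m/m$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose that (a) fails. We first bound $G(a+\beta z)$ from above. Rule 1 shows that $S_1\cdot z\le\|S_1\|/\sqrt m$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $S_2$. Rule 2 shows that, for each $r\le m$, the squared norm of $z$ on the top $r$ eigenvectors is less than $r/m$. Summation by parts then gives
\[
z^\top S_2z\le\bar\lambda:=\frac1m\sum_{i\le m}\lambda_i .
\]

Now let $j\ge3$, and suppose that $|\langle S_j,z^{\otimes j}\rangle|>\sqrt{10}\,C_1\|S_j\|_F\log m/m$. The contraction $S$ in Rule 3 has $\E\|S\|_F^2=\|S_j\|_F^2$. Also $S(z,z,z)$ is a centered Gaussian with variance at least $\langle S_j,z^{\otimes j}\rangle^2$. So with probability at least $0.3-0.1=0.2$, the tensor $S/\|S\|_F$ satisfies the hypothesis of Lemma \ref{lem:cubic}. Rescaling $S$ does not change $W$. Some fixed $r\in[m]$ serves for at least a $1/m$ fraction of these outcomes. For this $r$, the event in (a) has probability at least $\frac1{3k}\cdot\frac{0.2}m\cdot\frac{e^{-3r}}{64}\ge m^{-C_2r}$, a contradiction. Summing over $j$ and using \eqref{eq:slice}, we obtain
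\begin{equation}\label{eq:upper}
G(a+\beta z)\le S_0+\|S_1\|/\sqrt m+\bar\lambda+O(\log m/m).
\end{equation}

It remains to attain this value in $\Wend$. Let $V$ be the span of the top $m+1$ eigenvectors of $S_2$. Let $e_0=S_1/\|S_1\|$, or any unit vector of $V$ if $S_1=0$. Choose orthonormal $e_1,\dots,e_m\in V\cap e_0^\perp$. For independent uniform signs $\sigma_i$, put
\[
z'=\frac{e_0+\sigma_1e_1+\dots+\sigma_me_m}{\sqrt{m+1}} .
\]
This is a unit vector in $\Wend$, and $S_1\cdot z'=\|S_1\|/\sqrt{m+1}$. The vectors $e_1,\dots,e_m$ span all but one dimension of $V$, and $S_2$ has operator norm at most $1$. Therefore
\[
\E[z'^\top S_2z']=\frac1{m+1}\sum_{i=0}^me_i^\top S_2e_i\ge\frac{m\bar\lambda-3}{m+1}\ge\bar\lambda-\frac4m .
\]
Let $R$ be the inner product of two independent copies of $z'$. It is distributed as $(1+\sum_i\sigma_i)/(m+1)$, so
\[
\E R^3=\E R^4=\frac{3m+1}{(m+1)^3}\le\frac3{m^2}.
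\]
Since $|R|\le1$, we get $\|\E z'^{\otimes j}\|_F^2=\E R^j\le3/m^2$ for all $j\ge3$. By \eqref{eq:slice}, the terms of degree at least three have total expectation at least $-\sqrt3/m$. Thus
\[
\E\,G(a+\beta z')\ge S_0+\|S_1\|/\sqrt m+\bar\lambda-O(1/m).
\]
Together with \eqref{eq:upper}, this gives (b) for some choice of signs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Each iteration takes time $d^{O(k)}\poly(m)$. For the analysis we keep a \emph{target} $a+\beta z$ in the current slice, starting from a maximizer of $G$. A \emph{state} is a slice together with a target. Call it \emph{final} if $\beta\le m^{-2}$, or $\dim U\le m+1$, or case (b) of Lemma \ref{lem:dich} holds. In any other state case (a) holds, and we call its value of $r$ the \emph{cost} of the next iteration.

Let $\eta=m^{-6}$. An iteration from a non-final state is \emph{good} if it does not return, it picks $W$ as in (a), and it draws $h$ within distance $\eta$ of $h^*=\Pi_Wz$. The admissible $h$ include a ball of radius $\eta/2$. So the iteration is good with probability at least $\frac12m^{-C_2r}(\eta/2)^{2r}\ge m^{-C_3r}$, for a constant $C_3$.

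After a good iteration, write $z=h^*+\sqrt{1-\|h^*\|^2}\,z''$ with $z''$ a unit vector in $U\cap W^\perp$. This subspace is nonzero because $\dim W\le m$. The new target is $a+\beta h+\beta\sqrt{1-\|h\|^2}\,z''$. It lies in the new slice, within distance $\eta+\sqrt{2\eta}\le3m^{-3}$ of the old target. Also $\|h\|^2\ge r/m-2\eta\ge r/(2m)$, so $\beta^2$ is multiplied by at most $e^{-r/(2m)}$.

Non-final states have $\beta^2>m^{-4}$. Hence every sequence of good iterations has total cost at most $8m\ln m+m\le9m\ln m$, and its length obeys the same bound. If all good sequences from a state have total cost at most $K$, then by induction on $K$, good iterations lead from it to a final state with probability at least $m^{-C_3K}$. So the algorithm reaches a final state in this way with probability at least $2^{-O(m\log^2m)}$. The target moves by $O(m^{-2}\log m)$ in total, so by the Lipschitz bound its value is still $\max G-O(1/m)$.

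In a final state, some unit $z'\in\Wend$ has $G(a+\beta z')\ge G(a+\beta z)-O(\log m/m)$. Indeed, if $\beta\le m^{-2}$ then every $z'$ works by the Lipschitz bound. If $\dim U\le m+1$ then $z$ itself lies in $\Wend$. The remaining case is (b). Since $\dim\Wend\le m+2$, with probability at least $m^{-O(m)}$ the algorithm now returns a point within $m^{-2}$ of $a+\beta z'$. This loses only another $O(1/m)$.
\end{proof}

\begin{theorem}\label{thm:alg}
For $\eps\in(0,1/2)$, there is a learner that uses $d^{O(1/\eps)}$ samples and runs in time $d^{O(1/\eps)}\,2^{O(\eps^{-1}\log^3(1/\eps))}$.
\end{theorem}
\begin{proof}
Let $k=\lceil C/\eps\rceil$ for a large constant $C$. Lemma \ref{lem:poly} in the appendix gives a polynomial $p$ of degree at most $k$ with $\|p\|_2\le1$ and $\|p-\relu\|_1=O(1/k)$.

Let $f^*$ be the projection of $\E[y\mid x]$ onto polynomials of degree at most $k$, so that $\|f^*\|_2\le1$. It has at most $(d+1)^k$ coefficients in the orthonormal Hermite basis. Estimate each by an average over $M$ samples. Since $|y|\le1$, each estimate has variance at most $1/M$. With $M=10k^2(d+1)^k$, we obtain $f$ with $\|f-f^*\|_2\le1/k$ with probability at least $0.9$. Project $f$ onto the unit ball of $L^2$, which cannot increase this error. Then for every unit $u$,
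\[
|G(u)-F(u)|\le\big|\E[(f-f^*)(x)\,p(u\cdot x)]\big|+\big|\E[y\,(p-\relu)(u\cdot x)]\big|=O(1/k).
\]

Let $m$ be the least power of two above $k\log k$. Run Algorithm \ref{alg:trial} independently $2^{O(m\log^2m)}$ times, and keep the output $u$ with the largest $G(u)$. By Theorem \ref{thm:opt}, with probability at least $0.9$ we have $G(u)\ge\max G-O(1/k)$, and hence $F(u)\ge F_*-O(1/k)$. Output $tu$, where $t$ is $2G(u)$ clipped to $[0,1]$. By \eqref{eq:excess}, the excess loss is $O(1/k)\le\eps$.
\end{proof}

\section{Conclusions and Open Problems}

Assuming that LWE is exponentially hard, the time needed to find the best-fitting ReLU under Gaussian marginals is $d^{\widetilde\Theta(1/\eps)}$ for $d^{-1/10}\le\eps\le(\log d)^{-a}$. The problem also remains hard under worst-case assumptions. Two gaps remain. First, Theorem \ref{thm:lwe} loses a factor of $\log\log d$ in the exponent, so it says nothing when $\eps$ is a constant. Can a standard assumption give $d^{\Omega(1/\eps)}$ there? Second, for $d=\poly(1/\eps)$ our ETH bound is $2^{\widetilde\Omega(\eps^{-2/3})}$, while our algorithm takes time $2^{\widetilde O(1/\eps)}$. Does ETH alone imply that the algorithm is nearly optimal?

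\appendix
\section{Useful Properties}

\begin{lemma}\label{lem:slice}
The function $G$ of Section \ref{sec:alg} is $\sqrt k$-Lipschitz on the unit sphere. Every slice has tensors satisfying \eqref{eq:slice}, and they can be computed in time $d^{O(k)}$.
\end{lemma}
\begin{proof}
Write $p=\sum_j\hat p_j\bar H_j$. For unit vectors $w,w'$,
\[
|G(w)-G(w')|^2\le\E\big[(p(w\cdot x)-p(w'\cdot x))^2\big]=2\sum_j\hat p_j^2\big(1-(w\cdot w')^j\big)\le2k(1-w\cdot w'),
\]
and the right side equals $k\|w-w'\|^2$.

Given a slice, split $x=x'+x''$ with $x'\in U^\perp$ and $x''\in U$. Expand
\[
f(x)=\sum_j\langle Y_j(x'),\mathbf H_j(x'')\rangle,\qquad p(a\cdot x'+\beta t)=\sum_jc_j(x')\bar H_j(t).
\]
By Fact \ref{fact:tensor}, $\sum_j\E\|Y_j\|_F^2=\|f\|_2^2\le1$. For an independent $t\sim\Nor(0,1)$, the variable $a\cdot x'+\beta t$ is standard normal, so $\sum_j\E c_j^2=\|p\|_2^2\le1$. Substituting $t=z\cdot x''$ and integrating gives the identity in \eqref{eq:slice} with $S_j=\E[c_jY_j]$. By Cauchy--Schwarz,
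\[
\sum_j\|S_j\|_F\le\sum_j(\E c_j^2)^{1/2}(\E\|Y_j\|_F^2)^{1/2}\le1 .
\]
Each of the $d^{O(k)}$ entries is the Gaussian expectation of an explicit polynomial of degree at most $2k$. It can be computed monomial by monomial in time $d^{O(k)}$.
\end{proof}

\begin{lemma}\label{lem:poly}
For all large $k$, there is an explicit polynomial $p$ of degree at most $k$ with $\|p\|_2\le1$ and $\|p-\relu\|_1=O(1/k)$.
\end{lemma}
\begin{proof}
Let $Z$ have density $K(t)$ proportional to $(\sin(t/4)/t)^4$. This density is even and has finite variance. Its Fourier transform is supported on $[-1,1]$ and bounded by $1$, so $K$ and all its derivatives are bounded by $1$. Put $R=\sqrt k/4$ and $\phi(t)=\E\,\relu(t+Z/R)$.

By symmetry, $\phi(t)-\relu(t)=\E\,\relu(Z/R-|t|)$. This function is nonnegative, is $O(1/R)$ everywhere, and has Lebesgue integral $\E Z^2/(2R^2)$. Hence $\|\phi-\relu\|_1=O(1/k)$ and $\|\phi\|_2\le2^{-1/2}+O(1/R)\le1$.

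Since $\phi''(t)=RK(Rt)$, we have $|\phi^{(j)}|\le R^{j-1}$ for $j\ge2$. The $j$th Hermite coefficient of $\phi$ is $\E[\phi^{(j)}(g)]/\sqrt{j!}$, where $g\sim\Nor(0,1)$. For $j>k$ its square is at most $R^{2j}/j!\le(eR^2/j)^j\le4^{-j}$. Let $p$ be the truncation of the Hermite expansion of $\phi$ to degree $k$. Then $\|p\|_2\le\|\phi\|_2$ and $\|p-\phi\|_1\le\|p-\phi\|_2\le2^{-k}$.
\end{proof}

\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Claim \ref{cl:sparse}]
Consider four ways of producing $M$ samples.
\begin{enumerate}
\item Draw them from $\mathcal U$.
\item Draw uniform $A\in\Z_q^{d\times(n+k)}$ and $b\in\Z_q^{n+k}$ once. Each sample is $(At+e,\ b\cdot t+e_0)$, with a fresh uniform $t$ and fresh errors $e\sim\chi^d$ and $e_0\sim\chi$.
\item Do the same, but let $b$ be the sum of the rows of $A$ indexed by a random $k$-set $J$.
\item Draw a random $k$-set $J$ once, and draw the samples from $\mathcal P_J$.
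\end{enumerate}

\emph{From 1 to 2.} Change the samples one at a time. Two consecutive hybrids can be generated from the two cases of an LWE instance with $d+1$ rows and $n+k$ columns, since the matrix is public. To get such an instance from one with $n$ columns, append $k$ uniform columns and add a uniform linear combination of them to the given vector.

\emph{From 2 to 3.} For $J\ne J'$, the two row sums agree with probability $q^{-(n+k)}$ over $A$. By the leftover hash lemma, the two laws of $(A,b)$ are within total variation distance $\big(q^{n+k}/\binom dk\big)^{1/2}\le q^{-n/2}$.

\emph{From 3 to 4.} Fix $J$ and the rows $A_J$. These rows have rank $k$ except with probability at most $q^{-n}$. After a change of basis we may take $A_J=(I_k\ \ 0)$. The other rows form a uniform matrix $(A'\ \ A'')$, where $A''$ has $n$ columns. Writing $t=(t',t'')$, a sample in experiment 3 is
\[
r_J=t'+e_J,\qquad\ell=\sum_it'_i+e_0,\qquad r_{[d]\setminus J}=A't'+\big(A''t''+e_{[d]\setminus J}\big).
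\]
The vector in parentheses is an LWE vector in dimension $n$, and its secret and errors appear nowhere else. Replace it by a uniform vector, one sample at a time. Again, consecutive hybrids can be generated from an LWE instance. After the replacement, $r$ is uniform and independent of $(e_J,e_0)$, and $\ell=\sum_{i\in J}r_i+e_0-\sum_{i\in J}e_i$. As $\chi$ is symmetric, this is $\mathcal P_J$.

The statistical errors total less than $0.1$. So the test has advantage at least $1/(4M)$ on one of the $2M$ hybrid steps.
\end{proof}

\begin{proof}[Proof of Claim \ref{cl:lift}]
Let $g\sim\Nor(0,1)$. By Poisson summation, $\gamma g\bmod1$ has density
\[
\nu(s)=\sum_{j\in\Z}\frac1\gamma\,\varphi\Big(\frac{s+j}\gamma\Big)=1+2\sum_{j\ge1}k^{-2\pi^2j^2}\cos(2\pi js),
\]
so $|\nu-1|\le k^{-10}$. Given $s$, set $s'=s$ with probability $\min(1,\nu(s))$. Otherwise draw $s'$ from the density proportional to $\max(0,\nu-1)$. If $s$ is uniform, then $s'$ has density $\nu$, and $s'\ne s$ with probability at most $k^{-10}$. Now output $\Lambda(s)=(s'+j)/\gamma$, choosing $j\in\Z$ with probability proportional to $\varphi((s'+j)/\gamma)$. This is the law of $g$ conditioned on $\gamma g\equiv s'\pmod1$, so $\Lambda(s)\sim\Nor(0,1)$.
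\end{proof}

\end{document}
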